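# THE CRITICAL RELAXATION OF A SELF-ADAPTIVE ALGORITHM FOR SPLIT MINIMIZATION PROBLEMS WITH TANGENTIAL CONTACT

Claude

*Autonomous unpublished manuscript*

**Abstract** Gebrie, Taddele and Yimer proved strong convergence of an algorithm for split systems of minimization problems whose step size is normalized by the norm of a sum of two residuals. We determine how far its relaxation can be raised before the speed gained from this normalization can be lost. We treat indicator functions of two convex sets touching with order $p>1$, the operator $A=LI$, anchoring weights $1/(n+1)$, and a solution in general position. Step sizes bounded above and away from zero give an error of exact order $n^{-1/(2p-1)}$. For the self-adaptive step, every relaxation $\gamma\in(0,2)$ is of one of two kinds. For the first kind, arbitrarily small uniform random perturbations of $\gamma$ give the order $n^{-1/p}$, up to a logarithmic factor, almost surely from every starting point. For the second kind, in the plane, an open set of starting points keeps the slow order under all sufficiently small perturbations. The infimum of the relaxations of the second kind equals $3-\sqrt2$ for $L=1$. As $L\to\infty$, it is asymptotic to $2(\Lambda/L)^{2/3}$, where $\Lambda\approx1.47$ is an explicit infinite product.

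**MSC:** 90C25; 47J25; 37E05

**Keywords:** Split minimization problem; Self-adaptive step size; Lower bound; Critical relaxation

## 1. Introduction

A recurring task in convex optimization is to minimize several functions simultaneously. The *split system of minimization problem* (SSMP) [6, 7] asks for a point

$$\bar x\in\bigcap_{i=1}^N\arg\min f_i\quad\text{with}\quad A\bar x\in\bigcap_{j=1}^M\arg\min g_j. \tag{1.1}$$

Here $A:H_1\to H_2$ is a bounded linear operator between real Hilbert spaces, and the functions are proper, convex and lower semicontinuous.

Gebrie, Taddele and Yimer [5] approximate the minimum norm solution of (1.1) by a Halpern-type iteration [8]. Their method uses the longest of the vectors $(I-\mathrm{prox}_{\lambda f_i})x$, denoted by $\nabla l(x)$, and the vectors $\nabla h_j(x)=A^*(I-\mathrm{prox}_{\lambda g_j})Ax$. With $l=\frac12\|\nabla l\|^2$ and $h_j(x)=\frac12\|(I-\mathrm{prox}_{\lambda g_j})Ax\|^2$, their step size is a fraction of

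$$\frac{h_j+l}{\theta_j^2},\qquad \theta_j=\|\nabla h_j+\nabla l\|. \tag{1.2}$$

Rules of this kind descend from Polyak [12], Pierra [11] and López et al. [10]. The earlier papers [6, 7] take $\theta_j=\max\{\|\nabla h_j\|,\|\nabla l\|\}$ or $\theta_j=(\|\nabla h_j\|^2+\|\nabla l\|^2)^{1/2}$. In (1.2) the two vectors may nearly cancel, which permits very long steps. No rate is given in [5]. Cancellation occurs naturally in the following situation.

**Definition 1.1.** Let $E\ne\{0\}$ be a separable real Hilbert space, let $H=\mathbb R\times E$ with points $z=(u,v)$, and let $p>1$. Closed convex sets $S_1,S_2\subset H$ have *contact of order $p$* if, near the origin,

$$S_1=\{u\ge\phi_1(v)\},\qquad S_2=\{u\le-\phi_2(v)\},$$

where $\phi_1,\phi_2\ge0$ are convex and $\phi=\phi_1+\phi_2$ lies between two positive multiples of $\|v\|^p$.

Two tangent balls give $p=2$. Sublinear rates for projection methods at degenerate intersections are studied in [3]. Much faster convergence is known for other schemes, namely circumcentered reflections when one set is a hyperplane [2], and short gradient steps interlaced with Polyak steps for smooth functions of quartic growth [4]. The idea that a long step pays off near the floor of a ravine is central to [4], and we use it too.

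For relaxed steepest descent on quadratics, periodic and chaotic regimes and improved rates are discussed in [13]. Closest to our question is the work of He et al. [9] on the unanchored Polyak step. They construct slow orbits on a quadratic and find them unstable for relaxations in $(0,2)$. That analysis gives no rate after the escape, and it does not decide whether slow motion can be stable for other objectives.

We work in the following setting.

**(A1)** $S_1,S_2$ have contact of order $p$, $H_1=H_2=H$, and $A=LI$ with $L>0$. Each $f_i$ is the indicator function of $\hat x+S_1$, and each $g_j$ is that of $L(\hat x+S_2)$. Thus $\hat x$ is the only solution of (1.1). We write $z_0=(u_0,v_0)=-\hat x$, and say that $\hat x$ is in *general position* if $u_0\ne0$ and $v_0\ne0$.

**(A2)** With $P_i$ the metric projection onto $S_i$, put

$$F(z)=\tfrac12\|z-P_1z\|^2+\tfrac{L^2}2\|z-P_2z\|^2,\qquad G(z)=z-P_1z+L^2(z-P_2z).$$

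These are $h_j+l$ and $\nabla h_j+\nabla l$ at $\hat x+z$. Put $D=FG/\|G\|^2$ and $D(0)=0$.

**(A3)** Let $\pi(t)$ be the point of $[-1/L,L]$ nearest to $t$. For $t\neq0$, put

$$d(t)=t+\frac1{\pi(t)},\qquad T_\gamma(t)=t-\frac\gamma2\,d(t).$$

**(A4)** A relaxation $\gamma\in(0,2)$ is *trapping* if some nonempty compact set $K\subset\mathbb R\setminus\{0\}$, called a *trap*, satisfies $T_\gamma(K)\subset\operatorname{int}K$. The *critical relaxation* $\gamma^*(L)$ is the infimum of the trapping values, with $\inf\emptyset=2$.

**Question:** How much faster is the rule (1.2) than its predecessors, and for which relaxations is the gain reliable? Is this range independent of the operator norm?

We answer these questions under (A1), with weights $1/(n+1)$ and $\hat x$ in general position. The earlier denominators give the exact order $n^{-1/(2p-1)}$, meaning that the error is $O$ but not $o$ of this quantity. At a nontrapping relaxation, arbitrarily small uniform random perturbations improve the exponent to $1/p$, and no further. At a trapping relaxation, the slow order is stable in the plane. Our main computation gives

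$$\gamma^*(1)=3-\sqrt2,\qquad \gamma^*(L)\sim2(\Lambda/L)^{2/3}\quad(L\to\infty).$$

The parameters of [5] correspond to relaxations in $(0,1)$. For $\|A\|=1$ this range can therefore be enlarged to $(0,3-\sqrt2]$, and no further, without admitting a trapping value. For large $\|A\|$ it must shrink like $\|A\|^{-2/3}$.

Section 2 collects the geometric and one-dimensional lemmas. Section 3 proves the rates and computes the critical relaxation. Section 4 gives explicit traps.

## 2. Preliminary

The letters $c,C$ denote positive constants that depend on the fixed data and may change from line to line. We write $X\asymp Y$ for $cY\le X\le CY$. Subscripts $u,v$ denote components, and $e=(1,0)$. Near the origin, put

$$w=\frac{\phi_1-L^2\phi_2}{1+L^2},\qquad \kappa=\frac{L\phi}{1+L^2},\qquad \psi(z)=u-w(v),\qquad t(z)=\frac{\psi(z)}{\kappa(v)}\quad(v\ne0).$$

The *gap* $\Gamma=\{-\phi_2(v)\le u\le\phi_1(v)\}$ corresponds to $-1/L\le t\le L$. For small $s$, the convex functions $\phi_i$ lie between $0$ and $Cs^p$ on the ball of radius $2s$. Hence $\phi_i$, $w$ and $\kappa$ are $Cs^{p-1}$-Lipschitz on the ball of radius $s$.

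**Lemma 2.1.** *For sufficiently small $z\neq0$, with $r=|u|+\|z\|^p$, the following hold.*

*(i) $F(z)\asymp r^2$ and $\|G_v(z)\|\le Cr\|z\|^{p-1}$.*

*(ii) If $z\in\Gamma$, then $r\asymp\|z\|^p$ and $G_u(z)=(1+L^2)\psi(z)+O(\|z\|^{2p-1})$.*

*(iii) If $z\notin\Gamma$, then $|D_u|\asymp\|D\|\asymp r$, $\|D_v\|\le C\|D\|\|z\|^{p-1}$ and $D_u=u/2+O(\|z\|^p)$.*

*(iv) For fixed $B>1$, uniformly for $1/B\le|t(z)|\le B$ as $z\to0$,*

$$D(z)=\kappa(v)\left(\tfrac12d(t(z))\,e+O(\|z\|^{p-1})\right).$$

*Proof.* Let $r_1=(\phi_1(v)-u)_+$, $r_2=(u+\phi_2(v))_+$ and $\vartheta=C\|z\|^{p-1}$. If $z\notin S_1$, then $P_1z=(\phi_1(v'),v')$ has norm at most $\|z\|$. Moreover, $z-P_1z=s(-1,\xi)$ with $0<s\le r_1$ and $\xi\in\partial\phi_1(v')$. Thus $\|\xi\|\le\vartheta$ and $|s-r_1|=|\phi_1(v')-\phi_1(v)|\le\vartheta^2s$. Treating $S_2$ in the same way, we obtain

$$z-P_1z=-r_1e+O(r_1\vartheta),\qquad z-P_2z=r_2e+O(r_2\vartheta).$$

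Since $\max\{|u|,\phi\}\le r_1+r_2\le\phi+2|u|$, we have $r_1+r_2\asymp r$. Consequently

$$2F=(r_1^2+L^2r_2^2)(1+O(\vartheta)),\qquad G=(L^2r_2-r_1)e+O(r\vartheta).$$

This gives (i) and (ii). Outside $\Gamma$ only one residual $z-P_iz$ is nonzero, and $D=\frac12(z-P_iz)$. This gives (iii).

Finally, $r_1=\kappa(L-t)_+$ and $r_2=\kappa(t+1/L)_+$, so that $(r_1^2+L^2r_2^2)/(L^2r_2-r_1)=\kappa\,d(t)$. In (iv) the modulus of this denominator is comparable to $r$, and the claim follows. ∎

**Lemma 2.2.** *The mapping $D$ is well defined and continuous, and*

$$\frac{F(z)}{2(1+L^2)}\le\|D(z)\|^2\le\frac{\|z\|^2}4,\qquad \|z-\gamma D(z)\|^2\le\|z\|^2-\gamma(4-\gamma)\|D(z)\|^2\quad(\gamma\ge0).$$

*Moreover, $F(z)\ge c\|z\|^{2p}$ on every bounded set.*

*Proof.* As $0\in S_i$, we have $\langle G(z),z\rangle\ge2F(z)$. Hence $G(z)\ne0$ for $z\ne0$, and $\langle D(z),z\rangle\ge2\|D(z)\|^2$. The Cauchy–Schwarz inequality gives $\|G\|^2\le2(1+L^2)F$. These facts imply the displayed inequalities and continuity. The growth bound holds near $0$ by Lemma 2.1(i), and extends to bounded sets by convexity of $F$. ∎

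**Lemma 2.3.** *Given $B>1$ and $\eta>0$, there is $\delta>0$ with the following property. Suppose that $\|z\|\le\delta$, $1/B\le|t(z)|\le B$, $0\le\alpha\le\delta\|z\|^p$ and $0\le\gamma\le4$. Then $z^+=\alpha z_0+(1-\alpha)(z-\gamma D(z))$ satisfies*

$$|t(z^+)-T_\gamma(t(z))|\le\eta,\qquad\|z^+-z\|\le\eta\|z\|.$$

*Proof.* Here $|u|\le C\|v\|^p$, so $\kappa(v)\asymp\|z\|^p$. By Lemma 2.1(iv),

$$z^+-z=-\tfrac\gamma2\kappa(v)d(t(z))e+o(\|z\|^p)$$

uniformly as $\delta\to0$. Thus $w$ and $\kappa$ change by $o(\|z\|^p)$, and both claims follow. ∎

**Lemma 2.4.** *Let $J\subset(0,2)$ be an open interval containing a nontrapping $\gamma$. Every $t\ne0$ can be steered to $0$, in the sense that $T_{\gamma^{(q)}}\circ\dots\circ T_{\gamma^{(1)}}(t)=0$ for some $\gamma^{(1)},\dots,\gamma^{(q)}\in J$.*

*Proof.* We have $|d|\ge2$, and $T_\gamma$ maps $(0,\infty)$ increasingly onto $\mathbb R$. The successive positive preimages of $0$ therefore tend to infinity. Fix one of them, $t^\dagger>L$.

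On $[L,\infty)$ the map $T_{\gamma'}$ multiplies $t+1/L$ by $1-\gamma'/2$. The numbers $(1-\gamma'/2)^k$, with $\gamma'\in J$ and $k\ge1$, cover an interval $(0,c)$. Hence every large positive $t$ can be steered to $t^\dagger$ and then to $0$. Large negative $t$ are treated likewise. Since $|T_\gamma(t)|\to\infty$ as $t\to0$, all small $t\ne0$ can also be steered to $0$.

The set $Z$ of the remaining nonzero points thus has compact closure in $\mathbb R\setminus\{0\}$. If $t\in Z$, then $T_{\gamma'}(t)\in Z$ for all $\gamma'\in J$. Because $|d|\ge2$, the set $Z$ contains an interval of fixed radius about $T_\gamma(t)$. If $Z$ were nonempty, its closure would be a trap. ∎

**Lemma 2.5.** *Let $\gamma\in(0,2)$ and $T=T_\gamma$.*

*(i) The trapping values form an open set. If $T$ has a periodic orbit at whose points it is differentiable, and the product of the derivatives is less than $1$, then $\gamma$ is trapping.*

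*(ii) Let $W>0$ be integrable on $\mathbb R$, and put $\chi=T'\,(W\circ T)/W$. Suppose that $\prod_{i<n}\chi(T^it)\to\infty$ for all but countably many $t$ whose orbit avoids $0$. Then $\gamma$ is not trapping.*

*Proof.* (i) Openness follows from compactness of a trap. Around the points $t_i$ of the cycle, choose small closed intervals with radii $r_i$ such that $r_{i+1}>T'(t_i)r_i$ cyclically. Their union is a trap.

(ii) A trap contains a nondegenerate interval $I$, on which every $T^n$ is continuous, increasing and piecewise smooth. Then

$$\int_IW(t)\prod_{i<n}\chi(T^it)\,dt=\int_{T^nI}W\le\int_{\mathbb R}W,$$

which contradicts Fatou's lemma. ∎

As $T$ is at most two-to-one, orbits meeting a given finite set of break points may be ignored in (ii).

From now on we write $a=\gamma/2$ and $b=1-a$. On $[-1/L,L]$ the map $T_\gamma$ is the generalized Boole transformation $U(t)=bt-a/t$. The use of Cauchy densities as weights for such maps is classical [1]. It rests here on the identity

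$$1+U(t)^2=(1+t^2)(b^2+a^2/t^2). \tag{2.1}$$

Define $\sigma_0=0$, let $\sigma_j>0$ solve $\sigma_j-1/\sigma_j=\sigma_{j-1}$, and put

$$\Lambda=2\prod_{j\ge2}(1-\sigma_j^{-4})\approx1.47. \tag{2.2}$$

The product converges because $\sigma_j^2\ge j$.

**Lemma 2.6.** *Let $s_0\le0$, let $s_j>0$ solve $U(s_j)=s_{j-1}$, and put $\Pi_k=\prod_{j=1}^kU'(s_j)$. As $a\to0$ and $s_0/\sqrt a\to0$,*

*(i) $1+s_k^2\sim b^{-2k}$ uniformly in $k$;*

*(ii) $\Pi_k\sim\dfrac{\Lambda}{\sqrt a\,(s_k+1/s_k)}$ uniformly over those $k$ with $s_k\ge1$.*

*Proof.* Put $\varepsilon=a/b$ and $\zeta_j=s_j/\sqrt\varepsilon$. Then $\zeta_j-1/\zeta_j=(1+\varepsilon)\zeta_{j-1}$, so $\zeta_j\to\sigma_j$ for each $j$. For $j\ge2$ we have $\zeta_j>1$, and hence $\zeta_j^2\ge1+(1+\varepsilon)^2\zeta_{j-1}^2$. It follows that

$$\zeta_{j+1}^2\ge j+\varepsilon j(j-1)\qquad(j\ge1). \tag{2.3}$$

By dominated convergence, $\sum_{j\ge1}\varepsilon\zeta_j^{-2}\to0$. Identity (2.1) reads $1+s_{j-1}^2=b^2(1+s_j^2)(1+\varepsilon\zeta_j^{-2})$, which proves (i).

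Put $Q_j=\Pi_j(1+s_j^2)/s_j$. Since $U'(s_j)=b(1+\zeta_j^{-2})$ and $s_{j-1}/s_j=b(1-\zeta_j^{-2})$,

$$Q_1\sim\frac2{\sqrt a},\qquad \frac{Q_j}{Q_{j-1}}=\frac{1-\zeta_j^{-4}}{1+\varepsilon\zeta_j^{-2}}\quad(j\ge2).$$

By (i), the condition $s_k\ge1$ forces $k\to\infty$. Now (2.3) and dominated convergence give $\sqrt a\,Q_k\to\Lambda$. ∎

## 3. Main result

Throughout this section (A1)–(A4) are in force. We consider the following iteration.

**Algorithm 1**

**Initialization:** Take $x_1\in H$ and $\bar\gamma<4$, and let $\alpha_n=1/(n+1)$.

**Step 1:** Put $y_n=(1-\alpha_n)x_n$, and write $z_n=(u_n,v_n)=y_n-\hat x$.

**Step 2:** Select a relaxation $\gamma_n\in[0,\bar\gamma]$. Put $\tau_n=\gamma_nF(z_n)/\|G(z_n)\|^2$, or $\tau_n=1$ if $G(z_n)=0$.

**Step 3:** Put $x_{n+1}=y_n-\tau_nG(z_n)$, increase $n$ by one, and return to Step 1.

**Remark 3.1.** By (A2), the iteration does not require knowledge of $\hat x$. Under (A1), the algorithm of [5] with these weights has exactly this form. In its notation, $\tau_n$ is $\beta_n(1-\eta_n^{(1)})$ times a convex combination of the $\mu_n^{(j)}$, so $\gamma_n<1$.

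Conversely, every sequence $\{\gamma_n\}$ in a compact subset of $(0,1)$ comes from parameters admitted in [5]. One takes constant $\beta,\eta^{(j)}$ with $\beta(1-\eta^{(1)})>\sup\gamma_n$ and small $\epsilon^{(j)}$, and uses $F/\|G\|^2\ge1/(2+2L^2)$.

The denominators of [6, 7] satisfy $\theta_j^2\ge\|G\|^2/4$ and $\theta_j^2\ge\min\{1,L^2\}F$. Substituting either of them into the algorithm of [5] gives Algorithm 1 with $\tau_n$ bounded above and away from zero.

Write $\rho_n=\|z_n\|$, $D_n=D(z_n)$, $t_n=t(z_n)$ and $R=\|z_0\|$. Then

$$z_{n+1}=\alpha_{n+1}z_0+(1-\alpha_{n+1})(z_n-\gamma_nD_n). \tag{3.1}$$

By Lemma 2.2, $\rho_n\le\max\{R,\rho_1\}$. Hence $\|x_n-\hat x\|=\rho_n+O(1/n)$, and it suffices to estimate $\rho_n$. The same lemma shows that $\Delta_n=\rho_n+R\alpha_n-\rho_{n+1}$ satisfies

$$\Delta_n\ge0,\qquad \rho_n\Delta_n\ge c\gamma_n\|D_n\|^2=c\tau_nF(z_n). \tag{3.2}$$

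Now sum the second component of (3.1), using $\sum_{n<k<2n}\alpha_{k+1}\to\log2$. If $v_0\ne0$, $n$ is large and $\max_{n\le k\le2n}\rho_k$ is small, we obtain

$$\sum_{n<k<2n}\gamma_k\|D_v(z_k)\|\ge\tfrac12\|v_0\|. \tag{3.3}$$

**Proposition 3.2.** *If $\liminf\tau_n>0$, then $\|x_n-\hat x\|=O(n^{-1/(2p-1)})$. If $\limsup\tau_n<\infty$ and $v_0\ne0$, then $\limsup n^{1/(2p-1)}\|x_n-\hat x\|>0$.*

*Proof.* Let $q=2p-1$. In the first case, (3.2) and Lemma 2.2 give $\rho_{n+1}\le\rho_n-c\rho_n^q+R/n$ for large $n$. For large $B$, the bound $\rho_n\le Bn^{-1/q}$ then propagates by induction. If $\rho_n\le\frac B2n^{-1/q}$, this follows from $2^{-1/q}>\frac12$. Otherwise $\rho_{n+1}\le Bn^{-1/q}-B/n\le B(n+1)^{-1/q}$.

In the second case, let $s=\max_{n\le k\le2n}\rho_k$ and suppose that $ns^q\to0$. By (3.2), $\sum_{n<k<2n}\gamma_k\|D_k\|^2\le Cs$. If $z_k\in\Gamma$, then $\gamma_k\|D_v(z_k)\|=\tau_k\|G_v(z_k)\|\le Cs^q$. By Lemma 2.1(iii) and the Cauchy–Schwarz inequality, the other terms in (3.3) add up to at most $Cs^{p-1}\sqrt{ns}$. The left side of (3.3) is thus at most $C(ns^q+\sqrt{ns^q})\to0$, a contradiction. ∎

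Random perturbations of a relaxation $\gamma$ are described as follows. The symbols $\mathbb P_n$ and $\mathbb E_n$ denote conditioning on $\gamma_1,\dots,\gamma_{n-1}$.

**Assumption 1:** There are a constant $K_0$ and an open interval $J\ni\gamma$ such that, for every $n$,

- **(C1)** under $\mathbb P_n$, the variable $\gamma_n$ has a density on $[0,\bar\gamma]$ bounded by $K_0$;
- **(C2)** this density is at least $1/K_0$ on $J$.

Independent uniform variables on $[\gamma-\varepsilon,\gamma+\varepsilon]$ qualify, however small $\varepsilon>0$ is.

**Theorem 3.3.** *Let $\gamma\in(0,2)$.*

*(i) Suppose that $\gamma$ is trapping, $E=\mathbb R$ and $v_0\ne0$. There are $\varepsilon>0$ and a nonempty open set $V\subset H$ such that $\|x_n-\hat x\|$ has exact order $n^{-1/(2p-1)}$ whenever $x_1\in V$ and $|\gamma_n-\gamma|\le\varepsilon$ for all $n$.*

*(ii) Suppose that $\gamma$ is not trapping and Assumption 1 holds. For every $x_1$, almost surely,*

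$$\|x_n-\hat x\|=O\big((n^{-1}\log^2n)^{1/p}\big).$$

*(iii) Suppose that (C1) holds and $\hat x$ is in general position. For every $x_1$, almost surely,*

$$\limsup_{n\to\infty}n^{1/p}\|x_n-\hat x\|>0.$$

*Proof.* **(i)** By reflection we may assume that $v_0>0$. Let $K$ be a trap. Choose $\varepsilon$ and $\eta\le\frac14$ so small that, whenever $|\gamma'-\gamma|\le\varepsilon$, we have $\gamma'\in(0,2)$ and $T_{\gamma'}(K)+[-\eta,\eta]\subset K$. Take $\delta$ from Lemma 2.3, small enough that $t(z)\in K$ and $\|z\|\le\delta$ imply $\|z\|\le2|v|$. By Lemma 2.1(i) and (iv), we may also assume that $\tau_n=\gamma_n\|D_n\|^2/F(z_n)\asymp1$ at such points.

We claim that, for $n$ at least some $n_1$, the conditions

$$t_n\in K,\qquad\rho_n\le\delta,\qquad v_n\ge\lambda_n:=(\alpha_n/\delta)^{1/p} \tag{3.4}$$

pass from $n$ to $n+1$. Lemma 2.3 gives $t_{n+1}\in K$ and $v_{n+1}\ge v_n/2$. By (3.2), $\rho_{n+1}\le\rho_n-c\rho_n^{2p-1}+R\alpha_n\le\delta$ for large $n$. If $v_n\ge2\lambda_n$, then $v_{n+1}\ge\lambda_{n+1}$. Otherwise $|D_v(z_n)|\le C\lambda_n^{2p-1}=o(\alpha_n)$, and (3.1) gives $v_{n+1}>v_n$. This proves the claim. For large $n_1$, the points satisfying (3.4) at time $n_1$ include a nonempty open set.

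The map $I-\gamma D$ is onto $\mathbb R^2$. Indeed, $z\mapsto y+\gamma D(z)$ maps the ball of radius $\|y\|/(1-\gamma/2)$ into itself, so Brouwer's theorem applies. Hence some $x_1$ reaches that open set at time $n_1$ when $\gamma_n\equiv\gamma$. By continuity, so do all nearby starting points and relaxations, after $\varepsilon$ is decreased. For these runs $\tau_n\asymp1$ for $n\ge n_1$, and Proposition 3.2 applies.

**(ii)** Shrink $J$ so that its closure lies in $(0,2)$. For large $n$, put $s=(n^{-1}\log^2n)^{1/p}$ and $m=\lceil C_1\log n\rceil$, with $C_1$ fixed below. We shall prove that, for $n/2\le k\le n$,

$$\mathbb E_k\rho_{k+m}\le\rho_k-c_1\rho_k^p\qquad\text{whenever }\rho_k\ge s. \tag{3.5}$$

Write $\rho=\rho_k$. All indices in the proof of (3.5) lie in $[k,k+m]$. Since $\sum_{j=k}^{k+m-1}R\alpha_j=o(s^p)$, we have $\rho_j\le2\rho$ for every choice of the relaxations. For the same reason, it suffices to show that $\mathbb E_k\sum_{j=k}^{k+m-1}\Delta_j\ge c\rho^p$.

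By (3.2), Lemma 2.2 and (C2), $\mathbb E_k\Delta_k\ge c\rho^{2p-1}$. This settles the case $\rho\ge\delta$ for any fixed $\delta>0$. Assume therefore that $\rho<\delta$, where $\delta$ is chosen after the other constants below.

Call $j$ *good* if $\rho_j\le\rho/2$ or $\|D_j\|\ge c_0\rho$. By Lemma 2.1(i), (ii) and the identity $\|D\|=F/\|G\|$, we can fix $c_0>0$ so that $j$ is good whenever

$$|G_u(z_j)|\le\|G_v(z_j)\|\qquad\text{or}\qquad|\psi(z_j)|\le\rho^{2p-1}. \tag{3.6}$$

At the first good index $j$, either $\sum_{i=k}^{j-1}\Delta_i\ge\rho/2$ or $\mathbb E_j\Delta_j\ge c\rho$. So we need only show that a good index $j<k+m$ occurs with probability at least $c\rho^{p-1}$.

*Step 1: return to the scale of the gap.* Let $\nu$ be the first $j>k$ with $|u_j|\le B_0\rho^p$. If $B_0$ is large and $|u_j|>B_0\rho^p$, then $z_j\notin\Gamma$, and Lemma 2.1(iii) gives

$$|u_{j+1}|\le|1-\gamma_j/2|\,|u_j|+C\rho^p.$$

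By (C2), we can fix $B_0$ so that $\mathbb E_j|u_{j+1}|\le(1-c)|u_j|$ in this situation. Thus, for $k<j<\nu$,

$$\mathbb P_j(\nu>j+i)\le(1-c)^i\frac{|u_j|}{B_0\rho^p}. \tag{3.7}$$

As $|u_{k+1}|/\rho^p\le2n$, we can fix $C_1$ so that $\mathbb P_k(\nu>k+m/2)\le\frac14$.

*Step 2: control of the landing point.* Let $\nu'=\min\{\nu,k+m\}$. For $\ell\ge0$, consider the indices $j\in(k,\nu')$ with $2^\ell<|u_j|/(B_0\rho^p)\le2^{\ell+1}$. Applying (3.7) at the first of them shows that their expected number is at most $C(\ell+1)$. Summing over $\ell$ gives

$$\mathbb E_k\sum_{k\le j<\nu'}\frac{\rho^p}{|u_j|+\rho^p}\le C. \tag{3.8}$$

If $j$ is not good, then $|D_u(z_j)|>\|D_v(z_j)\|$ by (3.6), and $\|D_j\|\ge c(|u_j|+\rho^p)$ by Lemmas 2.1 and 2.2. The function $w$ is $C\rho^{p-1}$-Lipschitz on the relevant ball. By (3.1), all difference quotients of $\gamma_j\mapsto\psi(z_{j+1})$ therefore have modulus at least $\|D_j\|/4$. Hence (C1) yields

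$$\mathbb P_j\big(|\psi(z_{j+1})|\le\eta\rho^p\big)\le\frac{C\eta\rho^p}{|u_j|+\rho^p}.$$

By (3.8), we can fix $\eta$ so that, with probability at least $\frac34$, this event occurs for no index $j<\nu'$ that fails to be good.

Together with Step 1, this shows that the following holds with probability at least $\frac12$. We have $\nu\le k+m/2$, and either some $j\le\nu$ is good, or

$$\rho/2<\rho_\nu\le2\rho\qquad\text{and}\qquad1/B\le|t_\nu|\le B. \tag{3.9}$$

Here $B$ is independent of $\delta$ and $n$.

*Step 3: steering.* Fix $t^*$ with $1/B\le|t^*|\le B$, and take $\gamma^{(1)},\dots,\gamma^{(q)}\in J$ from Lemma 2.4. Choose $\eta'>0$ with $[\gamma^{(q)}-2\eta',\gamma^{(q)}+2\eta']\subset J$. Replacing $\gamma^{(q)}$ by $\gamma^{(q)}\pm\eta'$ gives final points of opposite signs.

By continuity and Lemma 2.3, there is $\eta''>0$ with the following property for small $\delta$ and large $n$. Suppose that (3.9) holds, that $|t_\nu-t^*|<\eta''$, and that $\gamma_\nu,\dots,\gamma_{\nu+q-2}$ lie within $\eta''$ of $\gamma^{(1)},\dots,\gamma^{(q-1)}$. Then, for $j=\nu+q-1$, we have $\|D_j\|\le C\rho^p$, and the choices $\gamma_j=\gamma^{(q)}\pm\eta'$ give $\psi(z_{j+1})$ opposite signs. Lemma 2.3 applies because $\alpha_i/\rho^p\le2/\log^2n$ throughout.

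The function $\gamma_j\mapsto\psi(z_{j+1})$ thus has a zero between these choices, and it is $C\rho^p$-Lipschitz. So $|\psi(z_{j+1})|\le\rho^{2p-1}$ on a subinterval of $J$ of length $c\rho^{p-1}$. By (C2) and (3.6), the index $\nu+q$ is good with conditional probability at least $c\rho^{p-1}$.

Finitely many of the intervals $(t^*-\eta'',t^*+\eta'')$ cover $\{1/B\le|t|\le B\}$. The constants are therefore uniform, and $\nu+q<k+m$ for large $n$. This proves (3.5).

*Step 4: the rate.* Let $i^*=\lceil C_2s^{1-p}\log n\rceil$ and $k=n-mi^*$. Since $mi^*=O(ns)$, we have $k\ge n/2$ for large $n$. For large $C_2$, iteration of (3.5) gives

$$\mathbb P(\rho_{k+im}\ge s\text{ for all }0\le i\le i^*)\le\frac Cs(1-c_1s^{p-1})^{i^*}\le n^{-2}.$$

Outside this event, (3.2) gives $\rho_n\le s+2Rmi^*/n\le Cs$. The Borel–Cantelli lemma proves (ii).

**(iii)** Fix a small $\delta>0$, and put $s=(\delta/n)^{1/p}$ with $n$ large. The constants below do not depend on $\delta$. Let $n\le k<2n$ and $\rho_k\le s$, so that $\rho_{k+1}\le2s$. We claim that

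$$\mathbb E_k\|D_v(z_{k+1})\|\le Cs^p. \tag{3.10}$$

For $\|z\|\le2s$, Lemmas 2.1 and 2.2 give $\|D_v(z)\|\le Cs^p$ outside $\Gamma$, and

$$\|D_v(z)\|\le Cs\min\{1,\,s^{4p-2}/\psi(z)^2\}\qquad(z\in\Gamma). \tag{3.11}$$

We may thus assume that some value of $\gamma_k$ puts $z_{k+1}$ in $\Gamma$. For that value $|u_{k+1}|\le C\delta/n$, whereas $|\alpha_{k+1}u_0|\ge c/n$. So (3.1) gives $|u_k|+4|D_u(z_k)|\ge c/n$. If $z_k\in\Gamma$, then $|u_k|\le C\delta/n$. Otherwise $|u_k|\le C|D_u(z_k)|$. In both cases $|D_u(z_k)|\ge c/n$.

The term $w$ contributes at most $Cs^{p-1}\|D_k\|\le C\delta/n$ to a difference quotient of $\gamma_k\mapsto\psi(z_{k+1})$. By (C1), the conditional density of $\psi(z_{k+1})$ is therefore at most $Cn$. Integrating (3.11) gives at most $Cns^{2p}\le Cs^p$, which proves (3.10).

By (3.3), (3.10) and Markov's inequality, for all large $n$,

$$\mathbb P\Big(\max_{n\le k\le2n}\rho_k\le s\Big)\le Cns^p=C\delta.$$

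If $\rho_n=o(n^{-1/p})$, this event occurs for all large $n$. By Fatou's lemma, that has probability at most $C\delta$. Letting $\delta\to0$ proves (iii). ∎

It remains to locate the trapping values. They do not depend on $p$, on $E$ or on the shape of the sets.

**Theorem 3.4.** *For every $L>0$ we have $\gamma^*(L)=\gamma^*(1/L)>0$. Moreover:*

*(i) For $L=1$, a relaxation $\gamma\in(0,2)$ is trapping if and only if $\gamma>3-\sqrt2$.*

*(ii) With $\Lambda$ as in (2.2), $\displaystyle\lim_{L\to\infty}L^{2/3}\gamma^*(L)=2\Lambda^{2/3}$.*

*(iii) Every $\gamma\in(0,2)$ is trapping for some $L$.*

*Proof.* The reflection $t\mapsto-t$ exchanges $L$ and $1/L$. Positivity is obtained in the proof of (ii). Write $T=T_\gamma$, so that $T(t)=bt-a/\pi(t)$.

**(i)** Put $q(t)=(1+b)t^2-t+b$. Its discriminant $1-4b(1+b)$ has the sign of $\gamma-(3-\sqrt2)$.

Suppose that $\gamma>3-\sqrt2$, and let $\xi$ be the larger root of $q$. The product of the roots is $b/(1+b)$, so $\xi^2>b/(1+b)$. We have $q(a-b)=4b^3>0$, and $a-b>\frac12$ lies to the right of the vertex of $q$. Hence $0<\xi<a-b$, and $\zeta=(a-\xi)/b>1$. Now $T(\zeta)=-\xi$, and $q(\xi)=0$ gives $T(-\xi)=\zeta$. The product of the derivatives along this cycle is

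$$b(b+a/\xi^2)<b^2+a(1+b)=1.$$

So $\gamma$ is trapping by Lemma 2.5(i).

Suppose next that $\gamma<3-\sqrt2$, so that $\min q>0$. Let $\bar t\in(0,1)$ solve $T(\bar t)=-1$. Then $\bar t<a<1/(1+b)$, and hence $q\le b$ on $[0,\bar t]$. Define

$$W(t)=\begin{cases}b/q(|t|),&|t|\le\bar t,\\ 1,&\bar t<|t|\le1,\\ b^2/q(a-b|t|),&|t|>1.\end{cases}$$

This weight is positive and integrable, and $W\ge1$ on $[-1,1]$. The function $\Phi(t)=a+bU(t)=t-aq(t)/t$ satisfies

$$\Phi'(t)q(t)-q(\Phi(t))=ab^2q(t)^2/t^2, \tag{3.12}$$

as one sees by expanding the quadratic $q$ about $t$. We estimate the even function $\chi$ of Lemma 2.5 for $t>0$.

- If $t<\bar t$, then $T(t)<-1$ and $\chi=\Phi'q/(q\circ\Phi)$. By (3.12), $1-1/\chi=abq/(bt^2+a)\ge ab\min q$.
- If $\bar t<t<1$, then $|T(t)|<1$ and $\chi\ge b+a/t^2>1$.
- If $t>1$ and $T(t)<0$, then $|T(t)|<a-b=\Phi(\bar t)<\bar t$. Hence $\chi=1$.
- If $t>1$ and $s=T(t)>0$, then $\chi=W(s)q(-s)/b$. This is at least $1$ for $s\le1$. It is also at least $1$ for $s>1$, because
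$$bq(-s)-q(a-bs)=b\big[(1-b^2)(s^2+2s)-a^2\big]>0.$$

Every orbit avoiding $0$ visits $[-1,1]$ infinitely often. Since $|T(\pm1)|<1$, it visits some smaller interval $[-t',t']$ infinitely often, and there $\inf\chi>1$. By Lemma 2.5(ii), $\gamma$ is not trapping. Neither is $3-\sqrt2$, since the trapping values form an open set.

**(ii)** *Lower bound.* Fix $0<\Lambda'<\Lambda$. We show that there is $a_0\in(0,\frac12)$ such that $\gamma$ is not trapping when $L\ge1$, $a\le a_0$ and $a^{3/2}L\le\Lambda'$.

Take $W(t)=1/(1+t^2)$. On $(-1/L,L)$, identity (2.1) gives

$$\chi(t)=\frac{bt^2+a}{b^2t^2+a^2}. \tag{3.13}$$

This expression decreases in $|t|$ and exceeds $1/b$.

Suppose that $t\notin[-1/L,L]$ and that $T(t)$ has the sign of $t$. Then $b|t|-|T(t)|=a/|\pi(t)|$, so $b^2t^2-T(t)^2\ge ab$. Therefore $\chi(t)=b(1+t^2)/(1+T(t)^2)\ge1$. Such steps decrease $|t|$ by at least $\gamma$, so they cannot continue forever. Every $t>L$ is of this type.

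In the remaining case $t<-1/L$ and $0<T(t)<aL$, so that $\chi(t)\ge b/(1+a^2L^2)$. Use the sequence of Lemma 2.6 with $s_0=0$. If the orbit avoids $0$, then $s_{k-1}<T(t)<s_k$ for some $k\ge1$. The points $T(t),\dots,T^k(t)$ lie in $(0,L)$ and below $s_k,\dots,s_1$, respectively. By monotonicity of (3.13) and by (2.1),

$$\prod_{i=0}^k\chi(T^it)\ge\frac b{1+s_k^2}\prod_{j=1}^k\frac{bs_j^2+a}{b^2s_j^2+a^2}=b\,\Pi_k. \tag{3.14}$$

If $s_k\le1$, every factor of $\Pi_k$ is at least $1$ and the first is $2b$, so $b\Pi_k\ge2b^2$. If $s_k>1$, then $s_k\le(aL+a)/b$, and Lemma 2.6(ii) gives $b\Pi_k\ge\Lambda/\Lambda'-o(1)$ as $a\to0$. For small $a_0$, the product (3.14) is thus bounded below by a constant greater than $1$.

An orbit avoiding $0$ splits into blocks of the form (3.14) and single steps of the first two types. Each piece contributes a factor of at least $1$. Infinitely many contribute a factor bounded away from $1$, and an unfinished block contributes at least $b/(1+a^2L^2)$. Lemma 2.5(ii) therefore applies, and

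$$\gamma^*(L)\ge2\min\{a_0,(\Lambda'/L)^{2/3}\}\qquad(L\ge1).$$

*Upper bound.* Fix $\Lambda<\Lambda_1<\Lambda_2$, and put $a_i=(\Lambda_i/L)^{2/3}$. For $a\in[a_1,a_2]$, use Lemma 2.6 with $s_0=-2/L$, noting that $s_0/\sqrt a\to0$ as $L\to\infty$. Let

$$k=\left\lfloor\frac{\log L}{3\sqrt{a_1a_2}}\right\rfloor.$$

Then

$$s_k=L^{a/(3\sqrt{a_1a_2})+o(1)},\qquad T(s_0)=aL-2b/L\asymp L^{1/3}.$$

For large $L$, the difference $s_k-T(s_0)$ is negative at $a_1$ and positive at $a_2$. It therefore vanishes at some intermediate $a$. For this $a$, the points $s_1<\dots<s_k$ lie in $(0,L)$, and

$$s_0\mapsto s_k\mapsto\dots\mapsto s_1\mapsto s_0$$

is a cycle of $T$. The product of its derivatives is

$$b\,\Pi_k\sim\frac{\Lambda}{a^{3/2}L}\le\frac\Lambda{\Lambda_1}<1.$$

Hence $\gamma^*(L)\le2(\Lambda_2/L)^{2/3}$ for large $L$. Letting $\Lambda'$ and $\Lambda_2$ tend to $\Lambda$ proves (ii).

**(iii)** Keep $a$ fixed and take $s_0=-1$. Then $s_j\to\infty$ and $U'(s_j)\to b<1$, so $\Pi_k\to0$. For large $k$, put $L=(s_k+b)/a>\max\{1,s_k\}$. Then $T(-1)=s_k$, and we obtain a cycle whose derivatives have product $b\Pi_k<1$. ∎

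**Remark 3.5.** **(i)** Part (ii) of Theorem 3.4 locates the first trapping values. For $L\ne1$ we do not claim that all larger relaxations are trapping.

**(ii)** No single relaxation is nontrapping for every operator norm. Widely spread random relaxations avoid this difficulty. If the $\gamma_n$ are independent and uniform on $(0,1)$, then Theorem 3.3(ii) applies for every $L$, because $\gamma^*(L)>0$.

**(iii)** The condition $u_0\ne0$ cannot simply be dropped from Theorem 3.3(iii). Let $L=1$, let $S_2$ be the mirror image of $S_1$, and let $u_0=u_1=0$. Then $G_u(z_n)=0$ for all $n$, so $\|D_n\|\ge c\rho_n$. If $\inf\gamma_n>0$, inequality (3.2) gives $\rho_n=O(1/n)$.

## 4. Numerical example

The following values are exact and can be checked by hand.

**Example 4.1.** Let $S_1,S_2\subset\mathbb R^2$ be the closed unit discs centered at $(1,0)$ and $(-1,0)$, and let $\hat x=(1,1)$. Here $p=2$, so the two exponents are $1/3$ and $1/2$.

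For $L=1$, the relaxations $\gamma=4/5$ and $\gamma=3/2$ are not trapping. Under Assumption 1, both give the exponent $1/2$ almost surely from every starting point.

For $L=1$ and $\gamma=8/5$, the map $T_\gamma$ has the cycle $3/2\mapsto-1/2\mapsto3/2$. The product of its derivatives is $17/25$.

For $L=2.89\sqrt2$ and $\gamma=4/5$, it has the cycle

$$\sqrt2\mapsto0.4\sqrt2\mapsto-0.26\sqrt2\mapsto\sqrt2.$$

The product of its derivatives is $0.8\cdot1.85\cdot0.6=0.888$.

In the last two cases, an open set of starting points has the exponent $1/3$ under all sufficiently small perturbations of the relaxation. The value $4/5$ is admitted in [5]. Changing $L$ alters neither $\hat x+S_1$ nor $A^{-1}(\arg\min g_j)$, so in the last case the loss is caused by the scaling of $A$ alone.

## Conclusions

For two convex sets with contact of order $p$, the operator $A=LI$, weights $1/(n+1)$ and a solution in general position, the step size of [5] raises the convergence exponent from $1/(2p-1)$ to exactly $1/p$ when a nontrapping relaxation is perturbed as in Assumption 1. At a trapping relaxation the gain can be lost on an open set of starting points in the plane. Trapping begins at $3-\sqrt2$ for $L=1$, and asymptotically at $2(\Lambda/L)^{2/3}$ for large $L$. Thus the range of relaxations on which the gain is assured depends on the operator norm, although the formula (1.2) does not involve that norm.

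These lower bounds concern this algorithm and not all methods. We have not settled the case of unperturbed nontrapping relaxations, the case of a general operator $A$, or the optimal logarithmic factor in Theorem 3.3(ii).
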